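# Maximum likelihood for a normal mixture with random mean and variance

Claude

*Autonomous unpublished manuscript*

## When it improves on the empirical distribution, and by how much

**Abstract.** We consider the estimation of the distribution $F$ of $Y=X+S\varepsilon$, where $\varepsilon$ is standard normal and $(X,S)$ is unobserved. Suppose that $S\ge a$ for a known $a>0$, so that $F=G*N(0,a^2)$. Suppose also that $G$ dominates a polynomially decaying density and has a moment of order above two. We show that the nonparametric maximum likelihood estimator is then asymptotically an ideal low-pass filter with cutoff $\sqrt{\log n}/a$. With probability tending to one, its integrated squared error is smaller than that of the empirical distribution function, by $(1+o(1))\,a/(\pi n\sqrt{\log n})$. The mean integrated squared error of its density is $(1+o(1))\sqrt{\log n}/(\pi an)$. Both constants are locally minimax.

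A valid restriction on the location can do serious harm. Let $X\equiv0$, let $S$ be bounded away from zero, and fit the model with the lower bound $n^{-\gamma}$ on the scale, $0<\gamma<1$. The unrestricted estimator is root-$n$ equivalent to the empirical distribution function. The estimator that uses the true assumption $X\le0$ has a uniform error of order at least $n^{-(1-\gamma)/2}$.

## 1 Introduction

Kiefer and Wolfowitz (1976) asked whether a concave distribution function can be estimated better than by the empirical distribution function $\mathbb F_n$. Under a curvature condition, they found that the maximum likelihood estimator (MLE) agrees with $\mathbb F_n$ to first order. For smooth distributions there is a gain at second order. It is obtained by kernel smoothing (Reiss, 1981), and its best possible size was determined for several smoothness classes by Golubev and Levit (1996a,b).

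Ritov (2024) raised the corresponding question for a normal distribution with random mean and variance. The first of his three problems is to use the mixture structure to improve on $\mathbb F_n$. When the scale may vanish, his findings are negative. If the location is unrestricted, the generalized MLE of Kiefer and Wolfowitz (1956) is $\mathbb F_n$ itself. If the location is correctly restricted to a half-line, it is inconsistent. He suggested bounding the scale away from zero to restore consistency. This leaves open whether the resulting estimator is better than $\mathbb F_n$, or even as good.

With a lower bound on the scale and a free location, the estimator is the usual nonparametric MLE of a normal location mixture. Its Hellinger risk was bounded by Ghosal and van der Vaart (2001), Zhang (2009), and Saha and Guntuboyina (2020). These bounds exceed $1/n$ by powers of $\log n$ for light tails, and by a power of $n$ for polynomial tails. Local Hellinger bounds of order $\log^5n/n$ appear in the recent preprint arXiv:2612.29396. The number of atoms of the MLE and its adaptation to the mixing distribution were studied by Polyanskiy and Wu (2020), Han, Shen and Wu (2026), and Zhang and Volgushev (2026). Kim (2014) showed that the minimax rate for the density in squared $L^2$ loss is $\sqrt{\log n}/n$. This rate is attained by the sinc kernel estimator (Davis, 1977) with a suitable bandwidth. We are not aware of a proof that the MLE attains it for heavy-tailed mixing distributions.

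A bound that loses a logarithm cannot settle Ritov's problem, since the possible gain is of smaller order than $1/n$. We therefore determine the MLE itself, assuming that the mixing distribution dominates a polynomially decaying density and has more than two moments. We show that the MLE reproduces the empirical characteristic function at frequencies up to about $\sqrt{\log n}/a$ and discards the rest. This gives its exact gain over $\mathbb F_n$, its exact $L^2$ risk, and its pointwise limit law (Theorem 1). We then show that neither constant can be improved in the local minimax sense (Theorem 2).

The difficulty is at frequencies near the cutoff, where positivity of the mixing distribution matters and the estimator is not linear. We control them by reweighting the mixing distribution with a Cauchy kernel whose poles lie just beyond the cutoff.

Finally, we return to Ritov's paradox. When the true location is zero and the lower bound on the scale shrinks polynomially, a valid sign restriction destroys the root-$n$ rate, although every fitted distribution has a bounded density (Theorem 3).

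## 2 On the likelihood equations of the normal mixture model

We observe an i.i.d. sample $Y_i=X_i+S_i\varepsilon_i$, $i\le n$, where $(X_i,S_i)\sim\Pi$ is independent of $\varepsilon_i\sim N(0,1)$. Let $F$ and $f$ be the distribution and density of $Y$. Following Ritov, $\mathcal F(\mathcal I,\mathcal S)$ is the set of all such $F$ with $\Pi$ supported on $\mathcal I\times\mathcal S$. We write $\varphi_s$ for the $N(0,s^2)$ density, and $\varphi=\varphi_1$.

If $S\ge a$, then
$$F=G*N(0,a^2),\qquad G=\text{the law of }X+(S^2-a^2)^{1/2}\varepsilon .$$
Thus $\mathcal F(\mathbb R,[a,\infty))$ is the set of location mixtures with scale $a$. Let $\hat F=\hat G*N(0,a^2)$, with density $\hat f$, be an MLE in this family.

In this section $a=1$ and $G$ is arbitrary. The constants $c,C,B$ are absolute and may change from line to line, and $n$ exceeds an absolute constant. We identify distribution functions and densities with the measures they define, and put
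$$\Omega=\sqrt{\log n},\qquad \xi=\mathbb F_n-F,\qquad h=\hat f-f,\qquad r=\mathbb F_n-\hat F=\xi-h .$$
Also, $\langle x\rangle=1+|x|$ and $\tilde\nu(\omega)=\int e^{i\omega y}d\nu(y)$.

The MLE exists, $\hat G$ is supported in the range of the data, and (Lindsay, 1983)
$$u(x):=1-\int\frac{\varphi(y-x)}{\hat f(y)}\,d\mathbb F_n(y)\ge0,\qquad\text{with equality on }\operatorname{supp}\hat G. \tag{1}$$
Taking $x=Y_i$ gives $\hat f(Y_i)>1/(3n)$. Hence $\bar f=\max\{\hat f,1/(3n)\}$ agrees with $\hat f$ at the observations. Define
$$dR=\bar f^{-1}d\mathbb F_n-dy=\bar f^{-1}\{d\xi-(\bar f-f)\,dy\}.$$
Then, for every finite signed or complex measure $\nu$,
$$\int(\nu*\varphi)\,dR=-\int u\,d\nu. \tag{2}$$

Since $\int e^{(y-x)^2/2}\varphi(y-x)\,dG(x)=\varphi(0)$, Jensen's inequality gives the familiar bounds (cf. Jiang and Zhang, 2009)
$$\int|y-x|^j\varphi(y-x)\,dG(x)\le C_jf(y)\log^{j/2}\frac1{f(y)},\qquad |f^{(j)}|\le C_jf\log^{j/2}\frac1f. \tag{3}$$
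They hold for $\hat G$ as well. In particular $|(\log\bar f)'|\le C\Omega$, so $\bar f$ changes by a bounded factor over distances of order $1/\Omega$.

Let $\mathcal E$ be the event that
$$|\xi(J)|\le C\big\{\Omega\sqrt{F(J)/n}+\Omega^2/n\big\}\quad\text{for every interval }J. \tag{4}$$
Bernstein's inequality, applied to the intervals between the $j/n$ quantiles, gives $P(\mathcal E^c)\le n^{-10}$ for a suitable $C$. We record three consequences of (4).

First, let $J\ni y$ have length $1/\Omega$. By (1), $\mathbb F_n(J)\le C\bar f(y)$, and then $F(J)\le C\Omega^2\bar f(y)$ by (4). If $f(y)\ge1/n$, then (3) gives $F(J)\ge cf(y)/\Omega$. Therefore
$$f\le C\Omega^3\bar f,\qquad |\xi(J')|\le C\Omega^2\sqrt{\bar f(y)/n}\quad\text{for all intervals }J'\subset J. \tag{5}$$
Second, integration by parts on consecutive intervals of length $1/\Omega$ gives
$$\Big|\int\frac{\psi}{\bar f}\,d\xi\Big|\le \frac{C\Omega^3}{\sqrt n}\|\psi\|_*,\qquad \|\psi\|_*:=\int\frac{|\psi|+|\psi'|}{\sqrt{\bar f}} . \tag{6}$$
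Third, (4) implies $\xi(J)^2\le C\Omega^2(F+\mathbb F_n)(J)/n$. Take $J=[y,y+s]$, integrate over $y\in\mathbb R$ and $s\in[0,1]$, and use Plancherel's identity:
$$\int|\tilde\xi(\omega)|^2\langle\omega\rangle^{-2}d\omega\le C\Omega^2/n. \tag{7}$$

We localize (1) by reweighting the mixing distribution. For $t\in\mathbb R$ and $\Lambda\ge1$, let
$$\chi(x)=\frac1{(x-t)^2+\Lambda^2},\qquad T(\nu*\varphi)=(\chi\nu)*\varphi .$$
As $h=(\hat G-G)*\varphi$, equations (1) and (2) give
$$\int Th\,dR=\int\chi u\,dG\ge0. \tag{8}$$
Where $\chi$ is small, $T$ acts almost as multiplication by $\chi$.

**Lemma 1.** *Let $\psi=\nu*\varphi$, where $\nu$ is a signed measure of total variation at most $n$. Suppose that $\chi(y)\le\Omega^{-12}$, and that $|\psi|\le m$ on $[y-1/\Omega,y+1/\Omega]$ for some $m\ge n^{-2}$. Then*
$$|\psi'(y)|\le C\Omega^3m,\qquad |T\psi(y)-\chi(y)\psi(y)|\le C\Omega^3\Lambda^{-1}\chi(y)m,\qquad |(T\psi)'(y)|\le C\Omega^6\chi(y)m .$$

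*Proof.* We use the two-constants theorem in the following form. If an analytic function is bounded by $M_1$ on $|z|\le\varrho$, and by $M_0\le M_1$ on the real diameter, then its modulus at $z$ is at most $M_0(M_1/M_0)^{2|z|/\varrho}$.

The function
$$H(z)=\int e^{z(x-y)}\varphi(y-x)\,d\nu(x)=e^{z^2/2}\psi(y+z)$$
is bounded by $n$ on $|z|\le1/\Omega$ and by $2m$ on the diameter. Hence $|H|\le Cm$ on $|z|\le\Omega^{-3}$. By Cauchy's inequalities,
$$c_j:=\int(x-y)^j\varphi(y-x)\,d\nu(x)\quad\text{satisfies}\quad|c_j|\le Cm\,j!\,\Omega^{3j}.$$
Here $c_0=\psi(y)$ and $c_1=\psi'(y)$, which proves the first claim.

Let $\zeta=t+i\Lambda$ and $w(y)=\int(x-\zeta)^{-1}\varphi(y-x)\,d\nu(x)$. Then $T\psi=\Lambda^{-1}\operatorname{Im}w$ and $w'=\psi-(y-\zeta)w$. With $\ell=\lceil\Omega^2\rceil$, write
$$\frac1{x-\zeta}=\sum_{j<\ell}\frac{(y-x)^j}{(y-\zeta)^{j+1}}+\frac{(y-x)^\ell}{(y-\zeta)^\ell(x-\zeta)} .$$
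Since $|y-\zeta|=\chi(y)^{-1/2}\ge\Omega^6$, the bounds on the integrated terms of the sum decrease geometrically. The remainder contributes at most $n\ell^{\ell/2}|y-\zeta|^{-\ell}\le n^{-2}|y-\zeta|^{-3}$. Thus
$$w=\frac{c_0}{y-\zeta}-\frac{c_1}{(y-\zeta)^2}+O\Big(\frac{\Omega^6m}{|y-\zeta|^3}\Big),\qquad w'=\frac{c_1}{y-\zeta}+O\Big(\frac{\Omega^6m}{|y-\zeta|^2}\Big).$$
Taking imaginary parts gives the other two claims. ∎

The next lemma is a crude local bound, similar in kind to the local Hellinger bounds cited above. We prove it because we need its pointwise form and the bound on $u$.

**Lemma 2.** *For every $G$, on the event $\mathcal E$:*

1. *$|h|+|h'|\le\Omega^B\sqrt{\bar f/n}$ and $h^2\le\Omega^B(f+\hat f)/n$ on $\mathbb R$.*
2. *$|\int\psi\,dR|\le\Omega^Bn^{-1/2}\|\psi\|_*$ for every $\psi$ with $\|\psi\|_*<\infty$.*
3. *$\int_{[t,t+1]}u\,dG\le\Omega^B/n$ for every $t$.*

*Proof.* Let $M=\max\{n^{-1/2},\sup|h|/\sqrt{\bar f}\}$, which is finite, and take $\Lambda=\Omega^{10}$. Lemma 1 applies to $h$ at every $y$, with $m=CM\sqrt{\bar f(y)}$. Since $\int\chi=\pi/\Lambda$, we have $\|Th\|_*\le C\Omega^6M/\Lambda$. Also $|\bar f-f-h|\le1/(3n)\le\sqrt{\bar f/n}$. So (8) and (6) give
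$$\int\chi u\,dG+\int\frac{h\,Th}{\bar f}\le \frac{C\Omega^9M}{\Lambda\sqrt n}.$$
Put $Q=\int\chi h^2/\bar f$. By Lemma 1 and the Cauchy–Schwarz inequality, the second integral is at least $Q-C\Omega^3\Lambda^{-3/2}M\sqrt Q$. Hence
$$\int\chi u\,dG+\frac Q2\le \frac{C\Omega^6M^2}{\Lambda^3}+\frac{C\Omega^9M}{\Lambda\sqrt n}. \tag{9}$$

If $M>n^{-1/2}$, choose $t$ with $|h(t)|\ge\frac12M\sqrt{\bar f(t)}$. Since $|h'|\le C\Omega^3M\sqrt{\bar f}$, we get $Q\ge c\Omega^{-3}\Lambda^{-2}M^2$. This absorbs the first term on the right of (9), and so $M\le C\Omega^{22}n^{-1/2}$.

The first bound of Part 1 follows. The second is immediate where $\bar f=\hat f$. Elsewhere, multiply $|h|\le\Omega^B/n$ by $|h|\le f+\hat f$. Part 2 follows from Part 1 and (6). Part 3 follows from (9) with arbitrary $t$. ∎

## 3 The maximum likelihood estimator

We now assume that, for some $\kappa>0$, $q>0$ and $p>2$,
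$$dG(x)\ge\kappa\langle x\rangle^{-q}dx,\qquad \int|x|^p\,dG(x)\le1/\kappa. \tag{H}$$
No smoothness is required, and $G$ may have atoms. Section 5 gives sufficient conditions in terms of $\Pi$. We compare $\hat f$ with the ideal low-pass filter
$$f^\circ(y)=\frac1n\sum_{i=1}^n\frac{\sin\{\sqrt{\log n}\,(y-Y_i)/a\}}{\pi(y-Y_i)} .$$

**Theorem 1.** *Fix $a>0$, and let $\hat F$ be an MLE in $\mathcal F(\mathbb R,[a,\infty))$. Suppose that $F=G*N(0,a^2)$ with $G$ satisfying (H). Then:*

1. *The gain over the empirical distribution function satisfies*
$$E\left|\frac{\pi n\sqrt{\log n}}{a}\Big\{\int(\mathbb F_n-F)^2dy-\int(\hat F-F)^2dy\Big\}-1\right|=O\big((\log n)^{-1/5}\big).$$
*In particular, $\int(\hat F-F)^2dy<\int(\mathbb F_n-F)^2dy$ with probability tending to one.*

2. *The density satisfies*
$$\frac{\pi an}{\sqrt{\log n}}\,E\int(\hat f-f)^2=1+O\big((\log n)^{-1/5}\big),\qquad \frac{\pi an}{\sqrt{\log n}}\,E\int(\hat f-f^\circ)^2=O\big((\log n)^{-1/5}\big).$$

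3. *For every $y$, $(\pi an/\sqrt{\log n})^{1/2}\{\hat f(y)-f(y)\}$ converges in distribution to $N(0,f(y))$.*

*The implied constants depend only on $a,\kappa,p,q$.*

*Proof.* By scaling we may take $a=1$.

**Step 1: Preparations.** Put $\delta=\Omega^{1/25}$. Constants may now depend on $\kappa,p,q$. We write $\Omega^{O(1)}$ for a quantity bounded by some fixed power of $\Omega$. We write $\Omega^{-\infty}$ for one that is $O(\Omega^{-A})$ for every $A$. Statements without an expectation are made on $\mathcal E$.

By (H) and (5), $f\ge c\langle y\rangle^{-q}$ and $\bar f\ge c\Omega^{-3}\langle y\rangle^{-q}$. Call $y$ *central* if $|y|\le\Omega^A$ for a fixed $A$. By Lemma 2 and (3), uniformly in central $y$ and $|s|\le\delta^{-1/2}$,
$$\bar f(y)=\hat f(y)\sim f(y),\qquad |f'(y)/f(y)|=O(\sqrt{\log\Omega}),\qquad f(y+s)\sim f(y). \tag{10}$$

Fix a smooth $\rho:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. The *cutoff of radius $L$ at $t$* is $\theta(y)=\rho(|y-t|/L-1)$. For a fixed integer $j$, define the kernel $K_j$ by
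$$\tilde K_j(\omega)=\rho\big((|\omega|-\Omega)/\delta-j\big).$$
It keeps the frequencies $|\omega|\le\Omega+j\delta$ and removes those above $\Omega+(j+1)\delta$. Integration by parts gives, for every $l$,
$$|K_j(s)|+\Omega^{-1}|K_j'(s)|\le C_l\Omega\langle\delta s\rangle^{-l},\qquad |K_j(s)-K_{j'}(s)|\le C_l\delta\langle\delta s\rangle^{-l}. \tag{11}$$

Call a real function $b$, depending on $n$, *slow* if for some $A$ it vanishes outside $|y|\le\Omega^A$ and $|b^{(j)}|\le C_j\Omega^A$ for all $j$. The exponent $A$ does not depend on $j$. A cutoff at a central point, with radius a positive power of $\Omega$, is slow. By (3) and (H), a slow function times a fixed real power of $f$ is slow.

For slow $b$, write $b=b_0+b_1$, where $\tilde b_0(\omega)=\tilde b(\omega)\rho(4|\omega|/\delta-1)$. Then $\tilde b_0$ vanishes for $|\omega|\ge\delta/2$. Moreover, $|\tilde b^{(j)}(\omega)|\le C_{jl}\Omega^{A_j}\langle\omega\rangle^{-l}$ with $A_j$ independent of $l$. Hence every Schwartz seminorm of $b_1$ is $\Omega^{-\infty}$.

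**Step 2: Frequencies below the cutoff.** Let $b$ be slow and $|\omega|\le\Omega-\delta$. Then $b_0(y)e^{i\omega y}=\beta*\varphi(y)$, where $\tilde\beta(s)=e^{s^2/2}\tilde b_0(s+\omega)$. On the support of $\tilde\beta$ we have $e^{s^2/2}\le\sqrt n\,e^{-\Omega\delta/4}$. Each differentiation costs only a power of $\Omega$, so for large $n$,
$$|\beta(x)|\le\sqrt n\,e^{-\Omega}\langle x\rangle^{-q-2}. \tag{12}$$
By (H) and Lemma 2, $\int_t^{t+1}u\,dx\le C\Omega^B\langle t\rangle^q/n$. Thus (2) gives $\sqrt n\int b_0e^{i\omega y}dR=\Omega^{-\infty}$. Part 2 of Lemma 2 gives the same for $b_1$, and hence for $b$.

On the support of $b$ we have $dr=f\,dR+h\,dR$. The function $bf$ is slow, and $\int bhe^{i\omega y}dR=\Omega^{O(1)}/n$ by Lemma 2. Therefore
$$\sup_{|\omega|\le\Omega-\delta}\sqrt n\,\Big|\int be^{i\omega y}dr\Big|=\Omega^{-\infty}. \tag{13}$$
For arbitrary $\omega$, Part 2 of Lemma 2 bounds $\sqrt n\,|\int be^{i\omega y}dr|$ by $\Omega^{O(1)}\langle\omega\rangle$.

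We next remove $b$. By (1), $\hat G$ is the average of the $n$ posterior distributions computed under $\hat G$. So (3) gives $\int|x|^pd\hat G\le C(\int|y|^pd\mathbb F_n+\Omega^p)$. With Lemma 2 this yields
$$nE\Big[\int\langle y\rangle^ph^2;\ \mathcal E\Big]=\Omega^{O(1)}. \tag{14}$$
We claim that
$$nE\Big[\int_{|\omega|\le\Omega-\delta}|\tilde r(\omega)|^2(1+\omega^{-2})\,d\omega;\ \mathcal E\Big]=\Omega^{-\infty}. \tag{15}$$

Let $\theta$ be the cutoff of radius $\Omega^A$ at 0, and write $r=\theta r+(1-\theta)\xi-(1-\theta)h$. Treat the three terms by (13), by a variance bound, and by (14), respectively. Without the weight $\omega^{-2}$, the left side of (15) is then at most $\Omega^{-\infty}+C\Omega^{A_0-Ap}$, with $A_0$ independent of $A$. Since $A$ is arbitrary, it is $\Omega^{-\infty}$.

This also covers the weighted integral over $|\omega|\ge\eta$, when $\eta$ is any fixed negative power of $\Omega$. For $|\omega|<\eta$ we use $nE|\tilde\xi(\omega)|^2\le C\omega^2$. We also use $\tilde h(0)=0$ and Hardy's inequality:
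$$\int_{|\omega|<\eta}\frac{|\tilde h|^2}{\omega^2}\le4\int_{|\omega|<\eta}|\widetilde{yh}|^2\le C\big(\eta^{1/2}+\eta^{(p-2)/2}\big)\int\langle y\rangle^ph^2 .$$
The last step splits $yh$ at $|y|=\eta^{-1/2}$, with Cauchy–Schwarz on the inner part and Plancherel on the outer part. Since the power defining $\eta$ is arbitrary, (14) completes the proof of (15).

**Step 3: A local form of the likelihood inequality.** Write
$$h=h_0+h_1,\qquad h_0=K_{-3}*\xi .$$
In this step and the next we prove that, uniformly in central $t$,
$$nE\big[h_1(t)^2;\ \mathcal E\big]\le C\Omega^{1/2}\delta^{5/2}f(t)=C\Omega^{3/5}f(t). \tag{16}$$

The transform $\tilde h_0$ vanishes for $|\omega|\ge\Omega-2\delta$. We have $h_0=\nu_0*\varphi$, where $\nu_0$ is the convolution of $\xi$ with the function whose transform is $\tilde K_{-3}(\omega)e^{\omega^2/2}$. Its total variation is at most $\Omega^{O(1)}\sqrt n\le n$. Define $T$ with center $t$ and
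$$\Lambda=\Omega+3\delta,$$
and put $g=Th$, $g_0=Th_0$, $g_1=g-g_0=Th_1$.

We first locate the spectra of these functions. Since $\chi(x)=(2\Lambda)^{-1}\int e^{-\Lambda|s|+is(x-t)}ds$, any $\psi=\nu*\varphi$ satisfies
$$|\widetilde{T\psi}(\omega)|\le\int e^{-\omega^2/2-\Lambda|\omega-s|}\,|\tilde\nu(s)|\,ds .$$
For $|s|\le\Lambda$ the exponent is at most $-s^2/2-(\omega-s)^2/2$. This range therefore contributes at most $\int_{|s|\le\Lambda}e^{-(\omega-s)^2/2}|\tilde\psi(s)|\,ds$. The range $|s|>\Lambda$ contributes nothing for $\psi=h_0$, and at most $Ce^{-\Lambda^2/2-(|\omega|-\Lambda)^2/2}$ for $\psi=h$.

By Lemma 2 and (7), both $h$ and $h_0$ have $L^2$ norm $\Omega^{O(1)}n^{-1/2}$. Also $|\tilde g|\le2e^{-\omega^2/2}$. Consequently
$$\begin{gathered}\sqrt n\int\langle\omega\rangle(|\tilde g|+|\tilde g_0|)=\Omega^{O(1)},\\ \sqrt n\int_{|\omega|>\Omega+\delta}\langle\omega\rangle|\tilde g|+\sqrt n\int_{|\omega|>\Omega-\delta}\langle\omega\rangle|\tilde g_0|=\Omega^{-\infty}.\end{gathered} \tag{17}$$
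Split $g_1$ at the frequency $\Omega+\delta$, and split a slow $b$ as $b_0+b_1$. The product of $b_0$ and the low part of $g_1$ has no frequencies above $\Omega+2\delta$. The remaining products and their derivatives have $L^2$ norm $n^{-1/2}\Omega^{-\infty}$. Hence
$$n\int_{|\omega|>\Omega+2\delta}\omega^2|\widetilde{bg_1}|^2=\Omega^{-\infty}\qquad\text{for every slow }b. \tag{18}$$

We next bound these functions far from $t$. We have
$$h_0(y)=\int K_{-3}'(s)\{(\mathbb F_n-F)(y-s)-(\mathbb F_n-F)(y)\}\,ds .$$
So (4), (10) and (11) give $|h_0(y)|\le C\Omega^3\sqrt{f(y)/n}$ for central $y$. By Lemmas 1 and 2,
$$|g(y)|+|g'(y)|\le\Omega^B(y-t)^{-2}\sqrt{\bar f(y)/n}\qquad\text{for }|y-t|\ge\Omega^6, \tag{19}$$
and the same holds for $g_0$ at central $y$. Here $B$ is absolute, provided $n$ is large. Fix one $B$ for which (19) and Lemma 2 both hold. Let $\theta$ be the cutoff at $t$ of radius $L=\Omega^{2B+6}$.

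We now make three changes in the inequality $\int g\,dR\ge0$ of (8).

- We insert $\theta^2$. By (19) and Lemma 2, $n|\int(1-\theta^2)g\,dR|\le C\Omega^{2B}/L$.
- We replace $dR$ by $dr/f$. On the support of $\theta$ the difference is $-(h/f)\,dR$. By (17) and Lemma 2, $n\int\theta^2g(h/f)\,dR=\Omega^{O(1)}n^{-1/2}$.
- We replace $g$ by $g_1$. Write $g_0$ by Fourier inversion and apply (13), and the bound following it, with $b=\theta^2/f$. By (17), $n\int\theta^2g_0f^{-1}dr=\Omega^{-\infty}$.

Since $r=\xi-h_0-h_1$, the result is
$$n\int\frac{\theta^2g_1h_1}{f}\le n\int\frac{\theta^2g_1}{f}\,(d\xi-h_0\,dy)+O(\Omega^{-6}).$$
By (18) and (7), replacing $\xi$ by $K_2*\xi$ changes the right side by $\Omega^{-\infty}$. With $k=K_2-K_{-3}$ we arrive at
$$n\int\frac{\theta^2g_1h_1}{f}\le n\int\frac{\theta^2g_1\,(k*\xi)}{f}+O(\Omega^{-6}). \tag{20}$$

**Step 4: Frequencies near the cutoff.** We show that the left side of (20) controls a weighted norm of $g_1$. Because $(\partial_y+y)\varphi(y-x)=x\varphi(y-x)$, the operator $T$ is inverted by a differential operator:
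$$h_1=\{(\partial_y+y-t)^2+\Lambda^2\}\,g_1. \tag{21}$$
Put $U=\sqrt n\,g_1/\sqrt f$, $V=\theta U$ and $v=y-t+f'/(2f)$. Then
$$\sqrt n\,h_1/\sqrt f=U''+2vU'+(v'+v^2+\Lambda^2)U .$$
Multiply by $\theta^2U$ and integrate by parts:
$$n\int\frac{\theta^2g_1h_1}{f}=\int\{(\Lambda^2+v^2)V^2-V'^2\}+\int\{\theta'^2-(\theta^2)'v\}U^2 .$$
The last integral is $O(\Omega^{2B}L^{-3})$ by (19). By (18), $\int V'^2\le(\Omega+2\delta)^2\int V^2+\Omega^{-\infty}$. Further, $\Lambda^2-(\Omega+2\delta)^2\ge2\Omega\delta$, and $v^2\ge\frac12(y-t)^2-O(\log\Omega)$ on the support of $\theta$. So the left side of (20) is at least $W^2/2-O(\Omega^{-6})$, where
$$W^2=\int\lambda V^2,\qquad \lambda(y)=\Omega\delta+(y-t)^2 .$$

The first term on the right of (20) is at most $WZ$, where
$$Z^2=n\int\frac{\theta^2(k*\xi)^2}{f\lambda}.$$
For central $y$, (10) and (11) give $nE(k*\xi)(y)^2\le k^2*f(y)\le C\delta f(y)$. Thus $EZ^2\le C\delta\int\lambda^{-1}\le C\sqrt{\delta/\Omega}$. We conclude that
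$$E[W^2;\ \mathcal E]\le C\sqrt{\delta/\Omega}. \tag{22}$$

It remains to recover $h_1(t)$ from $V$. Let $k_1=K_2-K_{-4}$. Then
$$h_1-k_1*h_1=(h-K_2*h)-K_{-4}*r .$$
By $|\tilde h|\le2e^{-\omega^2/2}$ and (15), the value of this difference at $t$ has mean square $\Omega^{-\infty}/n$ on $\mathcal E$. By (21),
$$k_1*h_1(t)=\int g_1(t+s)k_2(s)\,ds,\qquad k_2=k_1''+\Lambda^2k_1-2sk_1'+(s^2-1)k_1 .$$
On the support of $\tilde k_1$ we have $|\Lambda^2-\omega^2|\le C\Omega\delta$. As in (11), this gives $|k_2(s)|\le C_l\Omega\delta^2\langle\delta s\rangle^{-l}$. By (17), inserting $\theta$ in the last integral changes it by $n^{-1/2}\Omega^{-\infty}$. Hence
$$n\,|k_1*h_1(t)|^2\le2\int V^2\int f(t+s)k_2(s)^2ds+\Omega^{-\infty}\le C\,\frac{W^2}{\Omega\delta}\,\Omega^2\delta^3f(t)+\Omega^{-\infty}.$$
Since $1/f(t)=\Omega^{O(1)}$, this and (22) prove (16).

**Step 5: Conclusion.** Integrate (16) over $|t|\le\Omega^A$. For a large fixed $A$, the remaining range contributes $O(1)$, by (14) and $nEh_0^2\le K_{-3}^2*f$. Put $\Omega_0=\Omega-3\delta$. Since $nE\int_{|\omega|>\Omega_0}|\tilde h_0|^2\le2\delta$, we obtain
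$$nE\Big[\int_{|\omega|>\Omega_0}|\tilde h|^2;\ \mathcal E\Big]\le C\Omega^{3/5}. \tag{23}$$
The event $\mathcal E^c$ may be ignored. Its probability is at most $n^{-10}$, and all the losses in the theorem are at most $C(\Omega+\max_i|Y_i|)$, whose second moment is $O(n)$.

For Part 2, use $\tilde h=\tilde\xi-\tilde r$ and (15) on $|\omega|\le\Omega_0$, and (23) elsewhere:
$$nE\int h^2=\frac1{2\pi}\int_{|\omega|\le\Omega_0}(1-|\tilde f|^2)+O(\Omega^{3/5})=\frac\Omega\pi+O(\Omega^{3/5}).$$
The transform of $\hat f-f^\circ$ is $-\tilde r=\tilde h-\tilde\xi$ for $|\omega|\le\Omega$, and $\tilde h+\tilde f$ for $|\omega|>\Omega$. So (15), (23) and $|\tilde f|\le e^{-\omega^2/2}$ give $nE\int(\hat f-f^\circ)^2=O(\Omega^{3/5})$. Note that $\Omega^{-2/5}=(\log n)^{-1/5}$.

For Part 1, $n$ times the difference of the two losses equals
$$\frac n{2\pi}\int\big(|\tilde\xi|^2-|\tilde h|^2\big)\,\omega^{-2}d\omega .$$
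We have $nE\int|\tilde\xi|^2\omega^{-2}=2\pi\int F(1-F)\le C$. By (15) and Cauchy–Schwarz, the range $|\omega|\le\Omega_0$ therefore contributes $\Omega^{-\infty}$ in mean absolute value. By (23), the term $|\tilde h|^2$ contributes $O(\Omega^{-7/5})$ on the other range. What is left is
$$\Gamma=\frac n{2\pi}\int_{|\omega|>\Omega_0}|\tilde\xi|^2\omega^{-2}d\omega,\qquad E\Gamma=\frac1{\pi\Omega}+O(\delta\Omega^{-2}).$$
Now $\Gamma=n^{-1}\sum_{i,j}m^c(Y_i,Y_j)$, where $m^c$ is the doubly centered version of $m(y-y')$ and $\tilde m(\omega)=\omega^{-2}1(|\omega|>\Omega_0)$. Both $m$ and the density of $Y_1-Y_2$ are bounded. Hence $\operatorname{Var}\Gamma\le C\int m^2+C/n\le C\Omega^{-3}$, and Part 1 follows.

For Part 3, $h_0(y)$ is a centered average of the variables $K_{-3}(y-Y_i)$. They are bounded by $C\Omega$, and by (10) and (11) their variance is $(1+o(1))f(y)\Omega/\pi$. Lindeberg's theorem and (16) finish the proof. ∎

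Recall that $nE\int(\mathbb F_n-F)^2=\int F(1-F)$. The next theorem shows that no estimator has a larger guaranteed gain than the MLE, even over a small neighborhood.

**Theorem 2.** *Fix $a>0$ and $0<\epsilon<1$. Let $G_0$ satisfy (H), and let $\mathcal U$ be the set of probability measures $G$ with $|dG/dG_0-1|\le\epsilon$. Then, with the infima taken over all estimators,*
$$\inf_{F^*}\sup_{G\in\mathcal U}\Big\{nE\int(F^*-F)^2-\int F(1-F)\Big\}=-\frac{(1+o(1))\,a}{\pi\sqrt{\log n}},$$
$$\inf_{f^*}\sup_{G\in\mathcal U}\ nE\int(f^*-f)^2=\frac{(1+o(1))\sqrt{\log n}}{\pi a}.$$
*The MLE attains both.*

*Proof.* Again let $a=1$. Condition (H) holds on $\mathcal U$ with common constants, so Theorem 1 gives the upper bounds. For the lower bounds we use the van Trees inequality (Gill and Levit, 1995), in the spirit of Golubev and Levit.

Let $f_0=G_0*\varphi$, with distribution function $F_0$. Let $\theta$ be the cutoff of radius $\Omega^4$ at 0, and decompose the slow function $\theta f_0$ as $b_0+b_1$. Let $\psi_j$ run through $\cos\omega y$ and $\sin\omega y$, for $\omega$ in a grid of mesh $\Omega^{-4}$ in $[0,\Omega-\delta]$. Put $d_j=b_0(\psi_j-c_j)$, with the constant $c_j$ chosen so that $\int d_j=0$.

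By (12), $d_j=\beta_j*\varphi$, where $\int\beta_j=0$ and $|\beta_j|\le C\sqrt n\,e^{-\Omega}\langle x\rangle^{-q}$. Define
$$dG_\vartheta=dG_0+\sum_j\vartheta_j\beta_j\,dx,\qquad|\vartheta_j|\le\tau:=\Omega^2/\sqrt n .$$
Then $|dG_\vartheta/dG_0-1|=\Omega^{-\infty}$, so $G_\vartheta\in\mathcal U$ for large $n$. Give the $\vartheta_j$ independent priors with density $\tau^{-1}\cos^2(\pi\vartheta_j/2\tau)$. This density has Fisher information $\pi^2/\tau^2$.

Let $\psi$ be $\cos\omega y$ or $\sin\omega y$, with $0\le\omega\le\Omega-\delta$. Let $\psi_j$ be the corresponding function at the nearest grid point, and let $\sigma^2$ be the variance of $\psi$ under $f_0$. We have $\int(1-\theta)f_0=O(\Omega^{-8})$ and $|\psi-\psi_j|\le\Omega^{-4}|y|$, and $b_1$ is negligible. Therefore, uniformly in $\vartheta$,
$$\int\psi d_j=\sigma^2+O(\Omega^{-4}),\qquad\int d_j^2/f_\vartheta=\sigma^2+O(\Omega^{-4}).$$
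Apply the van Trees inequality to $\vartheta_j$, conditionally on the other coordinates. For any estimator of $\int\psi f_\vartheta$, $n$ times the Bayes risk is at least
$$\frac{(\int\psi d_j)^2}{\sup_\vartheta\int d_j^2/f_\vartheta+\pi^2\Omega^{-4}}\ge\sigma^2-C\Omega^{-4},$$
where we used $x^2/z\ge2x-z$. Add the bounds for the cosine and the sine. For $|\omega|\le\Omega-\delta$, $n$ times the Bayes risk for $\tilde f_\vartheta(\omega)$ is then at least $1-|\tilde f_0(\omega)|^2-C\Omega^{-4}$.

By Plancherel's identity, integrating against $d\omega/2\pi$ gives the lower bound for the density. For the distribution function, integrate against $d\omega/(2\pi\omega^2)$ over $\Omega^{-2}\le|\omega|\le\Omega-\delta$. The result is at least
$$\int F_0(1-F_0)-\frac1{\pi(\Omega-\delta)}-C\Omega^{-2}.$$
Finally, $\int F_\vartheta(1-F_\vartheta)=\int F_0(1-F_0)+\Omega^{-\infty}$. ∎

## 4 The price of a valid restriction

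A statistician who knows no lower bound for the scale may impose one that shrinks with $n$. The fitted distribution then has no atoms. Nevertheless, a true assumption on the location can still be harmful. Let $\mathbb R_-=(-\infty,0]$.

**Theorem 3.** *Suppose that $S\ge a_0$ for some $a_0>0$, and let $a=n^{-\gamma}$ with $0<\gamma<1$.*

1. *Any MLE $\hat F$ in $\mathcal F(\mathbb R,[a,\infty))$ satisfies $\|\hat F-\mathbb F_n\|_\infty=o_p(n^{-1/2})$.*
2. *Suppose also that $X\equiv0$. There is $c>0$ such that, with probability tending to one, every MLE $\hat F_-$ in $\mathcal F(\mathbb R_-,[a,\infty))$ satisfies*
$$\|\hat F_--F\|_\infty\ge c\,n^{-(1-\gamma)/2}.$$

*Proof.* Constants may depend on $F$ and $\gamma$, and we work on $\mathcal E$.

For the first part, divide the observations by $a$. Section 2 then applies, and $f\le Ca$. By Lemma 2, $\bar f\le Ca$ as well. Together with (4), this gives $|r(J)|\le\Omega^{O(1)}\sqrt{a/n}$ for all intervals of length at most $8\Omega$.

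Fix $t$, and consider the posterior probability
$$\psi(y)=\frac1{\hat f(y)}\int_{x\le t}\varphi(y-x)\,d\hat G(x),$$
which is monotone in $y$. By (1), $\int\psi\,dr=0$. Hence
$$\mathbb F_n(t)-\hat F(t)=\int\{1(y\le t)-\psi(y)\}\,dr(y).$$
The integrand is at most $\varphi(y-t)/\hat f(y)$ in absolute value, so the range $|y-t|>4\Omega$ contributes $O(n^{-7})$. Its total variation is at most 2, so the remaining range contributes $\Omega^{O(1)}\sqrt{a/n}=o(n^{-1/2})$. This proves the first part.

For the second part, return to the original units. Put $N=na$, $h=\hat f_--f$ and $\Delta=\|\hat F_--F\|_\infty$. We may assume $\Delta\le N^{-1/2}$. The idea is that the MLE must follow the upward fluctuations of the data on the negative axis, and can do so only by adding mass there.

Let $I=[-3,-1/2]$ and $x\in[-2,-1]$. The inequality in (1) holds for $\hat f_-$ with the kernel $\varphi_a(y-x)$. Drop the observations outside $I$ and use $1/\hat f_-\ge1/f-h/f^2$. This gives
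$$f(x)\int_I\varphi_a(y-x)\frac{h}{f^2}\,d\mathbb F_n\ge Z(x)-O(n^{-1}),\qquad Z(x)=f(x)\int_I\frac{\varphi_a(y-x)}{f(y)}\,d\xi(y).$$

Let $x_j=-2+ja$ for $j\le2\lfloor1/(2a)\rfloor$. From each pair $x_{2l-1},x_{2l}$ select the point $x_l^*$ with the larger value of $Z$. Summing over the selected points,
$$\int_Iwh\,d\mathbb F_n\ge W-O(n^{-1}),\qquad W=2a\sum_lZ(x_l^*), \tag{24}$$
where $w(y)=2af(y)^{-2}\sum_lf(x_l^*)\varphi_a(y-x_l^*)$. On $I$ we have $0\le w\le C$ and $|w'|\le C/a$.

Each $Z(x_j)$ has mean zero. The difference $Z(x_{2l-1})-Z(x_{2l})$ has variance of exact order $1/N$ and fourth moment $O(N^{-2})$. Its mean absolute value is therefore at least $cN^{-1/2}$, and so $EW\ge cN^{-1/2}$. Changing one observation changes $W$ by $O(1/n)$. Thus $\operatorname{Var}W=O(1/n)=o(1/N)$ by the Efron–Stein inequality. Hence $W\ge cN^{-1/2}$ with probability tending to one.

We now bound the left side of (24) from above. Since $f$ is symmetric, $h=\alpha+\beta$, where
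$$\alpha(y)=\hat f_-(y)-\hat f_-(-y),\qquad\beta(y)=h(-y).$$

The function $\alpha$ is a mixture of the functions $D(y)=\varphi_s(y-x)-\varphi_s(y+x)$ with $x\le0$ and $s\ge a$. Each is nonnegative on $\mathbb R_-$, and
$$\int_{\mathbb R_-}D\ge c\min(1,|x|/s),\qquad\int|D'|\le Cs^{-1}\min(1,|x|/s).$$
By (4), intervals of length $a$ have empirical mass at most $Ca$. Hence $\int_ID\,d\mathbb F_n\le C\int_I(D+a|D'|)\le C\int_{\mathbb R_-}D$. It follows that
$$\int_Iw\alpha\,d\mathbb F_n\le C\int_{\mathbb R_-}\alpha=C\{2\hat F_-(0)-1\}\le2C\Delta .$$

For $\beta$, note that the standard normal distribution function is bounded on the sector $|\arg z|\le\pi/4$. All locations are nonpositive, so $\hat F_--F$ is analytic and uniformly bounded in this sector. On the real axis it is at most $N^{-1/2}$ in absolute value. Apply the two-constants theorem on discs of radius $1/4$ centered in $[1/2,3]$, and then Cauchy's inequalities at radius $\Omega^{-2}$. We get $|\beta|+|\beta'|\le C\Omega^4N^{-1/2}$ on $I$.

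Integration by parts on intervals of length $a$, with (4), now gives $\int_Iw\beta\,d\xi=O(\Omega^5/N)$. Also, comparing with a Riemann sum,
$$\int_Iw\beta f=\int_{-2}^{-1}\beta+O(a\Omega^4N^{-1/2})\le2\Delta+o(N^{-1/2}).$$
So (24) yields $C\Delta\ge cN^{-1/2}-o(N^{-1/2})$, which proves the second part. ∎

## 5 Examples and remarks

**Example 1.** Suppose that $|X|\le x_0$, $S\ge a$, $ES^p<\infty$ for some $p>2$, and $P(S>s)\ge s^{-k}$ for some $k$ and all large $s$. The dependence between $X$ and $S$ is arbitrary. Then (H) holds. Indeed, with $s=|x|+x_0+a$, the absolutely continuous part of $G$ has density at $x$ at least
$$\varphi(1)\,E[S^{-1};S>s]\ge\varphi(1)\,P(S>s)^2/ES .$$
This covers $S^2=a^2+\nu/\chi^2_\nu$ with $\nu>2$, where the error is the sum of a normal and a Student variable.

**Example 2.** Let $G_1$ be any distribution with a moment of order above two, for instance a point mass at zero. Mixing it with an arbitrarily small proportion of a Student distribution with $\nu>2$ degrees of freedom gives a $G$ that satisfies (H). Thus the distributions covered by Theorem 1 are dense in the model in total variation.

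**Example 3.** Let $F=N(0,1)$ and $\mathcal I=\mathbb R_-$, as in Remark 3 of Ritov (2024), and impose the lower bound $n^{-1/2}$ on the scale. By Theorem 3, ignoring the sign restriction gives a uniform error of order $n^{-1/2}$. Using it gives an error of order at least $n^{-1/4}$.

**Remark 1.** For every $G$, with $a=1$, Plancherel's identity gives $nE\int(f^\circ-f)^2\le\Omega/\pi+1$. With Theorem 2, this shows that $\sqrt{\log n}/(\pi an)$ is the exact asymptotic minimax risk for the density over all of $\mathcal F(\mathbb R,[a,\infty))$. This identifies the constant in the rate of Kim (2014). The distributions satisfying (H) are therefore least favorable for this loss.

**Remark 2.** Theorem 1 does not cover light-tailed $G$, and in particular not the case in which both $X$ and $S$ are bounded. The lower bound in (H) is what allows $G$ to be perturbed at every frequency below the cutoff. For normal or lighter tails we expect a lower cutoff, but we do not prove this. Lemma 2 holds for every $G$, and gives $E\int(\hat f-f)^2\le(\log n)^B/(an)$ for large $n$ with no tail condition.

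**Remark 3.** Our results concern $F$ and do not require $\Pi$ to be identifiable. On a rectangle with nonempty interior it is not (Le et al., 2026; Nguyen and Nguyen, 2026). The Brownian construction of Nguyen and Nguyen also applies to the symmetric bounded model of Ritov's Theorem 1(2), when the scale set is $[0,1]$. Stop a standard Brownian motion $B$ at the earlier of time 1 and its exit from $[-c,c]$, and call this time $\tau$. Then $(X,S)=(B_\tau,\sqrt{1-\tau})$ and $(X,S)=(0,1)$ both give $F=N(0,1)$. So that statement needs a further restriction on the scales.
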